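# The Value of Controlled Resets in Commingled Inventory: A Sharp Bound for Water Storage and an Extension to Dilution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stock that mixes in storage, such as water in a household tank, is managed by refilling it and occasionally discarding it. We compare optimal control of such stock with a two-number rule: fill to a level $S$ every day and empty the tank every $T$ days. We assume i.i.d. demand, linear costs without fixed charges, and an initially empty tank. In the water storage model of Lee et al. (2025), where health costs do not exceed the shortage penalty, the best such rule costs at most $\Lambda$ times the optimum, for every demand distribution with finite mean and every discount factor. The explicit factor $\Lambda$ depends only on the ratio of disposal cost to purchase cost, and it equals $1.4659\ldots$ when disposal is free. No smaller factor holds, even if scheduled resets are combined with arbitrary ordering. We then strengthen the benchmark so that fresh water dilutes old water and any part of the stock may be discarded. With free disposal, the same rule remains within a factor of $1.539$ of optimal. This covers exponential and logistic microbial growth with a concave health cost.

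**Key words:** inventory theory and control, perishable inventory, performance guarantees, dynamic programming, humanitarian operations

## 1. Introduction

Inventory theory supports simple policies in two ways. It may prove that they are optimal, as Scarf (1960) did for $(s,S)$ policies. It may also prove that they are never far from optimal, as Roundy (1985) did for power-of-two policies. The second kind of result matters most when the optimal policy is hard to compute, hard to communicate, or sensitive to the details of the model.

Commingled perishable stock raises all three difficulties. Mintz et al. (2017) and Lee et al. (2025) model it as a control problem in which the whole inventory must be discarded by a deadline and may be discarded earlier. Lee et al. prove that a policy with four thresholds for each age is optimal, given a smooth demand density and a data-dependent upper bound on the discount factor. Two questions remain. First, how much is gained by choosing reset times in response to the state instead of by the calendar? Second, their model charges all stock according to the time since the last reset, although refilling dilutes old stock. How much does that simplification lose?

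In this paper, we determine the worst case of the first loss exactly for their water storage model. We also bound the two losses together, by a constant that is only about five percent larger when disposal is free.

### 1.1. Applications

#### 1.1.1. Non-Profit: Water Storage with Microbial Growth

A household without a continuous supply keeps water in a tank. Microbes multiply overnight, and each refill lowers their concentration. An optimal policy must track that concentration. Advice of the form "fill to this mark and drain the tank every Sunday" needs no records or measurements. Our results bound the cost of following such advice.

#### 1.1.2. Profit: Retail Shelves with Customer Picking

A retailer sells a product with a fixed shelf life to customers who take all ages in proportion or who prefer fresher units. The state is the full age profile of the shelf. Our method bounds the cost of ignoring this profile and clearing the shelf on a fixed schedule.

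### 1.2. Related Literature

The closest works are Mintz et al. (2017) and Lee et al. (2025), which study the computation and form of optimal reset policies. Our description of the latter follows its arXiv version. We know of no earlier worst-case comparison of periodic and controlled resets in their model.

#### 1.2.1. Inventory and Supply Chain Management

Nahmias (1982) surveys fixed-lifetime inventory models. When the oldest stock is issued first, Chao et al. (2015) give balancing algorithms with guarantees between 2 and 3, and Zhang et al. (2016) add setup costs. Bu et al. (2023) prove that base-stock policies are asymptotically optimal in several parameter regimes. Our guarantees are not asymptotic, concern other issuing rules, and allow consumption costs that increase arbitrarily with age. Unlike the balancing guarantees, they require a positive purchase cost, and Theorem 1 shows that periodic resets cannot avoid this. For end-of-life inventory, Ozyoruk et al. (2021) compare fixed and adaptive stopping times numerically.

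#### 1.2.2. Dynamic Programming and Optimal Control

Our first question asks for an adaptivity gap in the sense of Dean et al. (2008). Its worst case resembles the comparison of block and age replacement in Barlow and Proschan (1964). The proofs draw on three earlier ideas: assigning costs to individual units (Muharremoglu and Tsitsiklis 2008), exponential potential functions (Buchbinder and Naor 2009), and increasing differences (Topkis 1998). Comparing a mixed tank with a collection of separately aging batches is classical in reactor theory (Zwietering 1959).

### 1.3. Outline and Contributions

We work with i.i.d. demand, linear costs, no fixed charges, and an empty initial tank. Theorem 1 gives the exact worst-case value of controlled resets in the water storage model. With free disposal, they save at most 31.8% of the cost of the best two-number rule. Theorem 2 compares that rule with the optimum of a model that includes dilution and selective disposal. For this second comparison we do not determine the exact constant. With free disposal, it lies between 1.465 and 1.539.

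Section 2 presents the models. Section 3 develops the guarantees, and Section 4 computes the rule and the constants. Complete proofs are in the appendices.

## 2. Reset Control Formulation and Applications

Days are indexed by $n\ge0$, and the tank starts empty. Let $x_n(j)$ be the amount of stock of age $j\ge1$ on the morning of day $n$. The decision-maker discards amounts $d_n(j)\in[0,x_n(j)]$ and buys $u_n\ge0$. Stock of age $k$ must be discarded, where $k=\infty$ means that there is no deadline. The resulting profile and fill level are
$$
y_n(0)=u_n,\qquad y_n(j)=x_n(j)-d_n(j),\qquad z_n=\sum_{j\ge0}y_n(j)\le c_{\max}.
$$
Demand $w_n$ then draws on all batches in proportion, so that
$$
x_{n+1}(j+1)=(1-w_n/z_n)^+\,y_n(j),
$$
with an empty tank remaining empty. Write $x_n=\sum_jx_n(j)$ and $d_n=\sum_jd_n(j)$. The cost of day $n$ is
$$
g_n=cu_n+c_rd_n+p(w_n-z_n)^++h(z_n-w_n)^++Q_n\min\{w_n,z_n\}.
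$$
Here $c,c_r,p,h$ are the unit costs of purchase, disposal, shortage and holding. The quantity $Q_n$ is the health cost per unit consumed, specified below.

A *policy* makes the decisions of day $n$ measurable with respect to $\mathcal F_n$, the information in $w_0,\dots,w_{n-1}$ and an independent random seed. For a discount factor $\gamma<1$, its cost is $(1-\gamma)\sum_n\gamma^n\mathbb Eg_n$. For $\gamma=1$, its cost is $\limsup_N N^{-1}\sum_{n<N}\mathbb Eg_n$.

A *reset* discards all stock and is allowed even when the tank is empty. Day 0 counts as a reset. Let $\tau_n$ be the number of days since the latest reset, so that $\tau_n=0$ on a reset day. A *reset policy* discards only through resets and keeps $\tau_n<k$. It is *scheduled* if its reset days are chosen in advance, independently of demand. The *$(S,T)$ rule* is the scheduled policy that sets $z_n=S$ every day and resets every $T$ days.

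### 2.1. Example: Water Storage Problem

Let $q(j)$ be the health cost of one unit of water stored for $j$ days. We consider three models.

**Clock model.** Only reset policies are allowed, and $Q_n=q(\tau_n)$. For $k<\infty$, $h=0$ and $\gamma<1$, this is the water storage problem of Lee et al. We write $\overline J(\pi)$ for the cost of a policy $\pi$ and $\overline J^*$ for the infimum.

**Dilution model.** All policies are allowed, and each batch is charged for its own age:
$$
Q_n=\sum_jq(j)\,y_n(j)/z_n\qquad(Q_n=0\text{ if }z_n=0).
$$
We write $\underline J(\pi)$ and $\underline J^*$ for these costs. For non-decreasing $q$, every reset policy satisfies $\underline J(\pi)\le\overline J(\pi)$. Selective disposal is impossible in a real tank, but allowing it only strengthens the benchmark.

**Growth model.** Fresh water has microbial concentration $\vartheta_0$, and a concentration $\chi$ becomes $\Gamma(\chi)$ overnight. Partial draining is allowed, and it removes the same fraction of every batch. The concentration after refilling and the unit health cost are
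$$
\chi_n=\frac{u_n\vartheta_0+(x_n-d_n)\Gamma(\chi_{n-1})}{z_n},\qquad Q_n=R(\chi_n).
$$
We take $\Gamma$ and $R\ge0$ to be concave and non-decreasing on $[\vartheta_0,\infty)$, with $\Gamma(\vartheta_0)\ge\vartheta_0$. This includes exponential growth, the one-day map of the logistic differential equation, and linear or saturating dose-response costs. The associated age costs are $q(j)=R(\vartheta_j)$, where $\vartheta_{j+1}=\Gamma(\vartheta_j)$.

### 2.2. Example: Retail Shelf Problem

Let $q\equiv0$ and $k<\infty$, and allow all policies. Sales still total $\min\{w_n,z_n\}$, but they need not be proportional. We require only that, among the batches present, the fraction sold be non-increasing in age. This is the fixed-lifetime, lost-sales problem with proportional issuing, last-in-first-out issuing, or any other bias toward fresh stock. Unlike the retail example of Lee et al., it has no fixed charges.

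## 3. Performance Guarantees

Put $a=c+c_r$ and $\alpha=a/c\ge1$. Our two factors are
$$
\Lambda(\alpha)=\sup_{u>0}\frac{u+\alpha}{u+\alpha e^{-u}},\qquad
\bar\Lambda(\alpha)=\sup_{u>0}\frac{u+\alpha}{u+\alpha\beta e^{-u}},\qquad \beta=\frac{\sqrt e}{2}. \tag{1}
$$
The first applies to the clock model and the second to the dilution model.

### 3.1. Technical Assumptions

**Assumption 1.** The demands are i.i.d. and non-negative, with mean $\mu\in(0,\infty)$.

**A1** requires neither a density nor any shape condition.

**Assumption 2.** We have $c>0$; $c_r,p,h\ge0$; $0<c_{\max}<\infty$; and $0<\gamma\le1$. The function $q(j)$ is finite, non-negative and non-decreasing for $0\le j<k$.

**A1** and **A2** are in force throughout. The next two assumptions are used only where stated.

**Assumption 3.** We have $k<\infty$, $h=0$, and $q(j)\le p$ for all $j<k$.

**A3** describes the water storage problem as analyzed by Lee et al.

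**Assumption 4.** We have $h\ge(1-\gamma)c_r$.

**A4** says that holding a unit merely to postpone its disposal charge does not pay. It holds automatically if disposal is free or if $\gamma=1$.

Define the expected consumption, the expected leftover, and the level cost by
$$
s(z)=\mathbb E\min\{w,z\},\qquad b(z)=z-s(z),
$$
$$
\ell(z)=cs(z)+p(\mu-s(z))+\big(h+(1-\gamma)c\big)b(z).
$$
For finite $T$ with $1\le T\le k$, define
$$
A_T=\sum_{t<T}\gamma^t,\qquad \bar q_T=\frac1{A_T}\sum_{t<T}\gamma^tq(t),\qquad \delta_T=\frac{a\gamma^T}{A_T}.
$$

**Proposition 1.** *In each model, the cost of a policy is unchanged if $g_n$ is replaced by*
$$
f_n=\ell(z_n)+Q_ns(z_n)+ad_n.
$$
*In the clock model, the $(S,T)$ rule costs*
$$
P(S,T)=\ell(S)+\bar q_Ts(S)+\delta_Tb(S). \tag{2}
$$

The proof charges the purchase price of a unit when it leaves the tank, with interest in the meantime.

Let $P$ be the infimum of (2) over $S\in[0,c_{\max}]$ and finite $T\le k$. It is attained when $k<\infty$. When $k=\infty$, statements about the best rule hold up to an arbitrarily small error.

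### 3.2. Proof Technique

We use the fact that no $(S,T)$ rule costs less than $P$ to bound the cost of other policies from below.

Every policy costs at least $\min\{c,p\}\mu$, and $P\le P(0,1)=p\mu$. If $P=\min\{c,p\}\mu$, then $P$ is the optimal cost and all our guarantees hold trivially. We may therefore assume that $c\mu<P\le p\mu$, and we set
$$
m=P/\mu-c>0.
$$
For $z>0$, let
$$
\varepsilon(z)=\frac{s(z)}z,\qquad \theta(z)=\frac{\varepsilon(z)}{1-\varepsilon(z)},\qquad \lambda(z)=\frac{P-\ell(z)}{s(z)}.
$$
The expected fraction consumed, $\varepsilon(z)=\mathbb E\min\{w/z,1\}$, is positive and non-increasing in $z$. Since $p\ge P/\mu$, we have $P-cs(z)-p(\mu-s(z))\le ms(z)$. Hence
$$
\lambda(z)+\big(h+(1-\gamma)c\big)\frac{b(z)}{s(z)}\le m, \tag{3}
$$
and in particular $\lambda(z)\le m$. The inequalities $P\le P(z,T)$ give
$$
\theta(z)\big(\lambda(z)-\bar q_T\big)\le\delta_T\quad\text{if }\varepsilon(z)<1,\qquad\quad
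\lambda(z)\le q(0)\quad\text{if }\varepsilon(z)=1. \tag{4}
$$

We now give each unit of stock a *debt*, which records the savings credited to it so far. Debts start at zero and never exceed $a$, the cost of throwing a unit away.

**Proposition 2.** *Fix a policy $\pi$ and a constant $G\ge0$. Let $\phi_n(j)\le a$ be bounded random variables such that $\phi_n(0)=0$ and $\phi_{n+1}(j+1)$ is $\mathcal F_n$-measurable. Suppose that, almost surely, whenever $y_n(j)>0$,*
$$
\phi_n(j)+\varepsilon(z_n)\big(\lambda(z_n)-q(j)-G\big)\le\gamma\big(1-\varepsilon(z_n)\big)\phi_{n+1}(j+1). \tag{5}
$$
*Then $\underline J(\pi)\ge P-G\mu$.*

The proof sums (5) over the stock and telescopes the total debt. This reduces a problem about the whole age profile to an inequality for one batch at a time.

### 3.3. Proof of the Guarantees

Call a reset policy *non-rising* if $z_{n+1}\le z_n$ whenever day $n+1$ is not a reset day.

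**Proposition 3.** *Every non-rising reset policy $\pi$ satisfies*
$$
\underline J(\pi)\ge\mu\big(c+me^{-a/m}\big)\ge P/\Lambda(\alpha).
$$

Under such a policy, a batch is consumed faster as it ages. Chebyshev's sum inequality then shows that its accumulated savings obey the same bound as they would at a constant fill level. An exponential function of these savings serves as the debt.

**Proposition 4.** *If **A3** holds and $\gamma<1$, then the clock model has an optimal policy that is non-rising.*

The proof shows that the marginal cost of stock increases with the clock. It does not need the value functions to be convex or the optimal policy to have a threshold form.

In the dilution model, raising the fill level lowers the share of old water, and the preceding argument no longer applies. The next result allows the level to move freely.

**Proposition 5.** *If **A4** holds, then every policy $\pi$ satisfies $\underline J(\pi)\ge P/\bar\Lambda(\alpha)$.*

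Here Chebyshev's inequality is replaced by a bound on the sum of *squared* savings (Lemma 2). That bound holds even if the most favorable level is chosen separately at each age.

We next show that either restriction, scheduling the resets or ignoring dilution, can alone raise the optimal cost by a factor approaching $\Lambda(\alpha)$.

**Proposition 6.** *Fix $c>0$, $c_r\ge0$ and $\rho<\Lambda(\alpha)$.*

1. *There are instances satisfying **A3**, both with $\gamma=1$ and with $\gamma<1$, in which every scheduled policy $\pi$ has $\overline J(\pi)>\rho\overline J^*$.*
2. *There is an instance satisfying **A3**, with $\gamma<1$, in which $\overline J^*>\rho\underline J^*$.*

In the first family, rare demands empty the tank and offer free resets. In the second, a steady small demand renews the water without emptying the tank. We can now state the main results.

**Theorem 1.** *If **A1**–**A3** hold, then*
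$$
\overline J^*\le P\le\Lambda(\alpha)\,\overline J^*.
$$
*For each $\alpha\ge1$, no smaller factor is valid for all such instances. This remains true if $P$ is replaced by the least clock-model cost of any scheduled policy.*

**Theorem 2.** *If **A1**, **A2** and **A4** hold, then*
$$
\underline J^*\le\overline J^*\le P\le\bar\Lambda(\alpha)\,\underline J^*,
$$
*and $\bar\Lambda(\alpha)$ cannot be replaced by a number below $\Lambda(\alpha)$. Under **A1** and **A2** alone, the inequalities hold with the factor $\alpha\bar\Lambda(1)$.*

With free disposal, each restriction can thus cost a factor of about $1.466$, while the two together cost at most $1.539$.

### 3.4. Guarantees for the Water Storage and Retail Shelf Problems

**Proposition 7.** *In the growth model, suppose that **A4** holds. Then the $(S,T)$ rule minimizing (2) costs at most $\bar\Lambda(\alpha)$ times the optimum. So does any policy that is optimal for the associated clock model.*

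Jensen's inequality places the growth model between the dilution and clock models. The second statement justifies using the model of Lee et al. when the true dynamics involve growth and dilution.

**Proposition 8.** *In the retail shelf problem, the best $(S,k)$ rule costs at most $\Lambda(\alpha)$ times the optimum.*

In this case the debts can be taken to increase with age, so selling fresher units first leaves more debt on the shelf. We do not claim that this factor is sharp.

## 4. Numerical Results

### 4.1. Computing the Rule

For fixed $T$, formula (2) is a newsvendor objective:
$$
P(S,T)=p\mu-U_Ts(S)+O_Tb(S),\qquad U_T=p-c-\bar q_T,\quad O_T=h+(1-\gamma)c+\delta_T.
$$
If $U_T\le0$, then $S=0$ is a minimizer. Otherwise, the $U_T/(U_T+O_T)$ quantile of demand, capped at $c_{\max}$, is a minimizer. For finite $k$, the best rule is therefore found by solving $k$ newsvendor problems.

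### 4.2. Values of the Guarantees

The derivative of the second ratio in (1) has the sign of $\beta e^{-u}(1+u+\alpha)-1$. This expression is decreasing in $u$ and positive at zero. Substituting its root gives
$$
\bar\Lambda(\alpha)=1+\frac{\alpha}{1+u},\qquad\text{where }u>0\text{ solves }e^u=\beta(1+u+\alpha).
$$
The same formula with $1$ in place of $\beta$ gives $\Lambda(\alpha)$. Rounded values follow.

| $c_r/c$ | 0 | 0.5 | 1 | 4 |
|---|---|---|---|---|
| $\Lambda$ | 1.466 | 1.639 | 1.798 | 2.618 |
| $\bar\Lambda$ | 1.539 | 1.720 | 1.887 | 2.742 |

Both roots equal $\ln\alpha+O(1)$ as $\alpha\to\infty$. Both factors are therefore asymptotic to $\alpha/\ln\alpha$, and the guarantee of Theorem 2 under **A4** is asymptotically sharp.

## 5. Conclusion

With i.i.d. demand and linear costs, the worst-case value of controlled resets in water storage is determined by the ratio of disposal cost to purchase cost. When disposal is free, one fill mark and one flushing interval come within a factor of $1.466$ of optimal in the clock model. They come within $1.539$ when dilution and concave microbial growth are taken into account. When disposal is very expensive, state-dependent resets can be much more valuable.

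We leave open the exact constant in Theorem 2, and whether $\bar\Lambda(\alpha)$ remains valid without **A4**. Our analysis also does not cover fixed charges for ordering or resetting.

## Appendix A: Proofs of Propositions and Theorems

We use Chebyshev's sum inequality in its weighted form: for two non-decreasing sequences, the weighted mean of their product is at least the product of their weighted means.

**Proof of Proposition 1.** We have $u_n=z_n-x_n+d_n$, $x_0=0$ and $\mathbb E[x_{n+1}\mid\mathcal F_n]=b(z_n)$. Therefore
$$
\mathbb E\sum_{n<N}\gamma^nu_n=\mathbb E\sum_{n<N}\gamma^n\big(z_n-\gamma b(z_n)+d_n\big)+\gamma^N\mathbb Ex_N.
$$
Since $z-\gamma b(z)=s(z)+(1-\gamma)b(z)$, it follows that
$$
\mathbb E\sum_{n<N}\gamma^n(g_n-f_n)=c\gamma^N\mathbb Ex_N\in[0,\,c\gamma^Nc_{\max}].
$$
This remainder affects neither cost criterion. In the clock model, one cycle of the $(S,T)$ rule, including its closing reset, costs $A_T(\ell(S)+\bar q_Ts(S))+a\gamma^Tb(S)$. Dividing by $A_T$ gives (2). ∎

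**Proof of Proposition 2.** Let $\Phi_n=\sum_jx_n(j)\phi_n(j)$. Because $\phi_n(j)\le a$ and $\phi_n(0)=0$,
$$
\Phi_n\le ad_n+\sum_jy_n(j)\phi_n(j).
$$
Because $s(z_n)\le\mu$,
$$
P-G\mu-f_n\le\sum_jy_n(j)\,\varepsilon(z_n)\big(\lambda(z_n)-q(j)-G\big)-ad_n.
$$
If $z_n=0$, we read the sums over $y_n(j)$ as zero, and the last inequality follows from $P\le p\mu=\ell(0)$. Adding the two inequalities and applying (5) gives
$$
\Phi_n+P-G\mu-f_n\le\gamma\big(1-\varepsilon(z_n)\big)\sum_jy_n(j)\phi_{n+1}(j+1)=\gamma\,\mathbb E[\Phi_{n+1}\mid\mathcal F_n]. \tag{6}
$$
Multiply by $\gamma^n$, take expectations and sum. Since $\Phi_0=0$ and $\Phi_N\le ac_{\max}$,
$$
\sum_{n<N}\gamma^n\big(P-G\mu-\mathbb Ef_n\big)\le\gamma^Nac_{\max}.
$$
Letting $N\to\infty$, after dividing by $N$ if $\gamma=1$, proves the claim. ∎

**Proof of Proposition 3.** Take $G$ and $\Psi$ from Lemma 1. Consider the batch bought on day $i$, and write $\theta_t=\theta(z_{i+t})$ and $\lambda_t=\lambda(z_{i+t})$. Call $T\ge1$ *active* if $y_{i+t}(t)>0$ and $\varepsilon(z_{i+t})<1$ for all $t<T$. An active $T$ is at most $k$. Put $\Delta_0=0$ and, for active $T$,
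$$
\Delta_T=\gamma^{-T}\sum_{t<T}\gamma^t\theta_t\big(\lambda_t-q(t)\big).
$$
No reset occurs on days $i+1,\dots,i+T-1$, so $\theta_0\le\dots\le\theta_{T-1}$. Chebyshev's inequality with weights $\gamma^t$, followed by (4), gives
$$
\gamma^T\Delta_T\le\sum_{t<T}\gamma^t\theta_t(\lambda_t-\bar q_T)\le A_T\delta_T=a\gamma^T.
$$
Thus $\Delta_T\le a$.

Set $\phi_{i+T}(T)=\Psi(\Delta_T)$ for active $T$, and set it to zero otherwise. These debts have the required measurability and lie in $[-m,G]$, where $G\le a$.

Suppose that $y_{i+j}(j)>0$. A day with $\varepsilon=1$ empties the tank almost surely, so $j$ is almost surely zero or active. If $\varepsilon(z_{i+j})<1$, then $j+1$ is active and
$$
\gamma\Delta_{j+1}=\Delta_j+\theta_j\big(\lambda_j-q(j)\big).
$$
Since $\lambda_j-q(j)\le m$, Lemma 1 gives (5). If $\varepsilon(z_{i+j})=1$, then (5) follows from $\phi_{i+j}(j)\le G$ and $\lambda_j\le q(0)\le q(j)$.

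Proposition 2 now yields $\underline J(\pi)\ge P-G\mu=\mu(c+me^{-a/m})$. Finally, with $u=a/m$,
$$
\frac{P}{\mu(c+me^{-a/m})}=\frac{u+\alpha}{u+\alpha e^{-u}}\le\Lambda(\alpha).\qquad∎
$$

**Proof of Proposition 4.** We use the bounded stage costs $f_n$, without the normalizing factor $1-\gamma$. Let $V^0$ be the optimal value at day 0. Let $V_t(x)$ be the optimal value on a morning with stock $x$, $t$ days after the last reset. The Bellman equations (Mintz et al. 2017) become
$$
V^0=M_0(0),\qquad V_k(x)=V^0+ax,\qquad V_t(x)=\min\{V^0+ax,\,M_t(x)\}\quad(1\le t<k),
$$
where
$$
M_t(x)=\min_{x\le z\le c_{\max}}H_t(z),\qquad H_t(z)=\ell(z)+q(t)s(z)+\gamma\,\mathbb EV_{t+1}\big((z-w)^+\big).
$$
These functions are continuous by backward induction, and a policy that attains the minima is optimal.

*Step 1: $\tilde V_t(x)=V_t(x)-ax$ is non-increasing.* This holds for $t=k$. Suppose that it holds for $t+1$. Since $h=0$,
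$$
H_t(z)-az=p\mu+\big(q(t)-p-c_r\big)s(z)-(1-\gamma)c_rb(z)+\gamma\,\mathbb E\tilde V_{t+1}\big((z-w)^+\big).
$$
This is non-increasing, because $q(t)\le p$ and both $s$ and $b$ are non-decreasing. Let $x<x'$, and let $z$ attain $M_t(x)$. Using the level $\max\{z,x'\}$ from $x'$ shows that $M_t(x')\le M_t(x)+a(x'-x)$. Hence $N_t(x)=M_t(x)-V^0-ax$ is non-increasing, and so is $\tilde V_t=V^0+\min\{0,N_t\}$.

*Step 2: $H_{t+1}-H_t$ is non-decreasing for $0\le t\le k-2$.* Let $\mathcal C$ be the class of non-negative, non-decreasing functions, and put $D_t=V_{t+1}-V_t$. By Step 1, $D_{k-1}=(-N_{k-1})^+\in\mathcal C$. If $D_{t+1}\in\mathcal C$, then
$$
H_{t+1}(z)-H_t(z)=\big(q(t+1)-q(t)\big)s(z)+\gamma\,\mathbb ED_{t+1}\big((z-w)^+\big)
$$
belongs to $\mathcal C$. For $x<x'$ we have
$$
M_t(x')-M_t(x)=\Big(\min_{z'\in[x',c_{\max}]}\ \max_{z\in[x,x']}\big[H_t(z')-H_t(z)\big]\Big)^+.
$$
The right side does not decrease when $t$ is replaced by $t+1$. Together with $H_{t+1}\ge H_t$, this shows that $M_{t+1}-M_t\in\mathcal C$. For $t\ge1$ it follows that
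$$
D_t=\min\big\{(-N_t)^+,\,M_{t+1}-M_t\big\}\in\mathcal C,
$$
which continues the induction.

*Step 3: the policy.* Always choose the smallest minimizing level. This choice is monotone in $x$, and hence measurable. If $z_n$ is chosen at clock value $t$, then $H_t(z)\ge H_t(z_n)$ for all $z\ge z_n$. Suppose that day $n+1$ is not a reset day. By Step 2, $H_{t+1}(z)\ge H_{t+1}(z_n)$ for all $z\ge z_n$. Since $x_{n+1}\le z_n$, the smallest minimizer satisfies $z_{n+1}\le z_n$. ∎

**Proof of Proposition 5.** Let $G=(1-1/\bar\Lambda(\alpha))(c+m)$, so that $P-G\mu=P/\bar\Lambda(\alpha)$. If $G\ge m$, this quantity is at most $c\mu$, which is a lower bound on every policy's cost. So assume that $G<m$.

Take the weights $\omega_j$ from Lemma 2 and the function $\Theta$ from Lemma 3. By Lemma 3(b) and $\sum_j\omega_j\le m$, the equations
$$
\Theta(v_j)=\Theta(G)-a\sum_{i<j}\omega_i
$$
define numbers $G=v_0\ge v_1\ge\dots\ge(G-a)^+$. We use debts that depend only on age:
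$$
\phi(j)=a-\gamma^{-j}(v_j-G+a).
$$
They satisfy $\phi(0)=0$ and $\phi(j)\le G-v_j\le\min\{G,a\}$.

Fix $z>0$ and $j<k$. If $\varepsilon(z)=1$, then (5) follows from (4) and $\phi(j)\le G$. Otherwise, put
$$
\theta=\theta(z),\qquad\hat\lambda=\lambda(z)+(1-\gamma)a/\theta,\qquad g=\hat\lambda-q(j).
$$
By (3) and **A4**, $\hat\lambda\le m$. By (4), for every finite $T\le k$,
$$
\theta\sum_{t<T}\gamma^t\big(\hat\lambda-q(t)\big)\le a\gamma^T+a(1-\gamma)A_T=a.
$$
Thus Lemma 2 applies to $\theta$ and $\hat\lambda$.

After division by $1-\varepsilon(z)$, inequality (5) reads
$$
\theta\big(\phi(j)+g-G\big)\le\big(a-\phi(j)\big)-\gamma\big(a-\phi(j+1)\big)=\gamma^{-j}(v_j-v_{j+1}).
$$
Since $\phi(j)-G\le-v_j$, it suffices to prove that
$$
\gamma^j\theta(g-v_j)\le v_j-v_{j+1}. \tag{7}
$$
This is clear if $g\le v_j$. Otherwise $0<g\le m$, and Lemma 2 gives $\omega_j>0$. Hence $v_j>0$ and $\Theta'(v_j)>0$. Lemma 3(a), Lemma 2 and the convexity of $\Theta$ give, in that order,
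$$
\Theta'(v_j)\,\gamma^j\theta(g-v_j)\le\gamma^j\theta g^2\le a\omega_j=\Theta(v_j)-\Theta(v_{j+1})\le\Theta'(v_j)(v_j-v_{j+1}).
$$
This proves (7), and Proposition 2 completes the proof. ∎

**Proof of Proposition 6.** Let $u$ attain $\Lambda(\alpha)$. Choose integers $k>L>u$, and put $\varepsilon=u/L$ and $\nu=a/u$. Let $c_{\max}=1$, $h=0$ and $q(t)=\nu\mathbf 1\{t\ge L\}$. For $\eta\in(0,\varepsilon]$, let demand equal $1$ with probability $\eta$, and $w^\circ=(\varepsilon-\eta)/(1-\eta)$ otherwise. Then $\mu=s(1)=\varepsilon$. Set $p=c+\nu+a/\eta$.

For $r\in\{0,1\}$, define
$$
B(z,t,r)=\ell(z)+q(t)s(z)+\gamma ar\,b(z).
$$
On $[0,1]$, the slope of $s$ is at least $\eta$ and that of $b$ is at most $1$. The slope of $B$ is therefore at most $-(p-c-\nu)\eta+a=0$, so $z=1$ minimizes $B$. The values $B(1,t,r)$ do not depend on $\eta$.

Consider a deterministic schedule with reset indicators $r_n$. The normalized sum of the terms $B(1,\tau_n,r_{n+1})$ averages $P(1,T)$ over the cycle lengths $T$. It is therefore at least $P^\circ=\min_TP(1,T)$. At $\gamma=1$, the identity $a=\varepsilon\nu L$ gives
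$$
P(1,T)=c\varepsilon+\frac{\varepsilon\nu(T-L)^++a(1-\varepsilon)}T\ge\varepsilon\big(c+(1-\varepsilon)\nu\big). \tag{8}
$$

*Part 1.* Take $\eta=\varepsilon$. Conditional on its schedule, a scheduled policy has expected daily costs $\mathbb EB(z_n,\tau_n,r_{n+1})$, once each disposal charge is assigned to the preceding day. Its cost is therefore at least $P^\circ$.

Now consider the policy that fills to $1$ and resets when the tank is empty or the deadline arrives. Its clock is a finite Markov chain with stationary probabilities proportional to $(1-\varepsilon)^t$. As $k\to\infty$, its average cost tends to
$$
\varepsilon\big(c+\nu(1-\varepsilon)^L\big). \tag{9}
$$
As $L\to\infty$, the ratio of the right side of (8) to (9) tends to
$$
\frac{c+\nu}{c+\nu e^{-u}}=\Lambda(\alpha).
$$
Choosing $L$ and then $k$ large proves the claim for $\gamma=1$. For these $L$ and $k$, both $P^\circ$ and the cost of this policy are continuous as $\gamma\uparrow1$. The claim therefore also holds for some $\gamma<1$.

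*Part 2.* Consider the $(1,k)$ rule in the dilution model. On day $t\ge L$ of a cycle, the expected share of water aged at least $L$ is $(1-\varepsilon)^L$. On earlier days it is zero. The cost of this rule is thus independent of $\eta$, and at $\gamma=1$ it tends to (9) as $k\to\infty$. As in Part 1, fix $L$, $k$ and $\gamma<1$ such that $P^\circ$ exceeds $\rho$ times this cost.

Take any reset policy and condition on its seed. Let $z_n,\tau_n,r_n$ be its decisions along the demand path $w^\circ,w^\circ,\dots$. The first $n$ demands follow this path with probability $(1-\eta)^n$. A demand of $1$ leaves nothing to discard, and all costs are non-negative. Hence the clock-model cost of the policy is at least
$$
(1-\gamma)\sum_n\gamma^n(1-\eta)^nB(z_n,\tau_n,r_{n+1})\ge(1-\gamma)\sum_n\gamma^n(1-\eta)^nB(1,\tau_n,r_{n+1}).
$$
The values $B(1,t,r)$ are bounded independently of $\eta$. As $\eta\downarrow0$, the right side is therefore at least $P^\circ-o(1)$, uniformly over policies. A sufficiently small $\eta$ proves the claim. ∎

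**Proof of Theorem 1.** The first inequality follows from Proposition 1. For $\gamma<1$, let $\pi$ be the optimal policy of Proposition 4. Proposition 3 gives
$$
\overline J^*=\overline J(\pi)\ge\underline J(\pi)\ge P/\Lambda(\alpha).
$$
For $\gamma=1$, recall that the upper Cesàro limit of a bounded sequence is at least its upper Abel limit. The average cost of any reset policy is thus at least the upper limit of its normalized discounted costs as $\gamma\uparrow1$. Since $k<\infty$, the minimum $P$ of (2) is continuous in $\gamma$, and the bound passes to the limit. Proposition 6(1) proves sharpness. ∎

**Proof of Theorem 2.** The inequalities $\underline J^*\le\overline J^*\le P$ follow from the definitions, and Proposition 5 gives the last one. The instances of Proposition 6(1) with $\gamma=1$ satisfy **A4** and exclude every factor below $\Lambda(\alpha)$.

Without **A4**, replace $c_r$ by zero, and denote the resulting values by $P_0$ and $\underline J_0^*$. The modified instance satisfies **A4**. Formula (2) gives $P\le\alpha P_0$, and removing a non-negative cost gives $\underline J_0^*\le\underline J^*$. Hence
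$$
P\le\alpha\bar\Lambda(1)\underline J_0^*\le\alpha\bar\Lambda(1)\underline J^*.\qquad∎
$$

**Proof of Proposition 7.** The sequence $\vartheta_j$ is non-decreasing, and hence so is $q$. We show by induction that, whenever $z_n>0$,
$$
\sum_j\frac{y_n(j)}{z_n}\vartheta_j\le\chi_n\le\vartheta_{\tau_n}. \tag{10}
$$
This is clear if no water is retained from the preceding day. Otherwise, the retained water has age shares $y_{n-1}(j)/z_{n-1}$, shifted by one day. Monotonicity of $\Gamma$ and Jensen's inequality give
$$
\sum_j\frac{y_{n-1}(j)}{z_{n-1}}\vartheta_{j+1}\le\Gamma(\chi_{n-1})\le\vartheta_{\tau_{n-1}+1}.
$$
Mixing with fresh water yields (10).

Apply $R$ to (10) and use Jensen's inequality again. The growth-model cost of every policy is then at least its dilution-model cost. For a reset policy, it is also at most its clock-model cost. Both policies in the statement have clock-model cost at most $P$, so Theorem 2 applies. ∎

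**Proof of Proposition 8.** Since $q\equiv0$ and $\delta_T$ decreases in $T$, the value $P$ is attained at $T=k$. The cost of this rule does not depend on which units are sold.

Take $G$ and $\Psi$ from Lemma 1. Put $\Delta_j=\delta_k\gamma^{-j}A_j$, with $A_0=0$. Then
$$
0=\Delta_0\le\dots\le\Delta_k=a,\qquad\gamma\Delta_{j+1}=\Delta_j+\delta_k.
$$
Let $\phi(j)=\Psi(\Delta_j)$. If $\varepsilon(z)<1$, then (4) gives $\theta(z)\lambda(z)\le\delta_k$, and Lemma 1 gives (5). If $\varepsilon(z)=1$, then (5) follows from $\lambda(z)\le0$ and $\phi(j)\le G$.

Both the debt and the unsold fraction of a batch are non-decreasing in age. Chebyshev's inequality with weights $y_n(j)$ therefore gives
$$
\Phi_{n+1}\ge(1-w_n/z_n)^+\sum_jy_n(j)\phi(j+1).
$$
So (6) holds with its final equality replaced by "$\le$", and the rest of the proof of Proposition 2 is unchanged. Every policy thus costs at least $P-G\mu\ge P/\Lambda(\alpha)$. ∎

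## Appendix B: Statement and Proof of Lemmas

**Lemma 1.** *Let $G=m(1-e^{-a/m})$ and $\Psi(\Delta)=me^{-a/m}(e^{\Delta/m}-1)$. If $\Delta\le a$, then $-m\le\Psi(\Delta)\le G\le a$. If, in addition, $g\le m$, $0<\varepsilon<1$ and $\gamma\Delta'\ge\Delta+\varepsilon g/(1-\varepsilon)$, then*
$$
\Psi(\Delta)+\varepsilon(g-G)\le\gamma(1-\varepsilon)\Psi(\Delta').
$$

**Proof.** The function $\Psi$ is increasing and convex, exceeds $-m$, and satisfies $\Psi(0)=0$ and $\Psi(a)=G\le a$. This gives the first claim. These properties also imply
$$
\gamma\Psi(\Delta')\ge\Psi(\gamma\Delta')\ge\Psi(\Delta)+\Psi'(\Delta)\frac{\varepsilon g}{1-\varepsilon}.
$$
Moreover, $\Psi'(\Delta)=e^{(\Delta-a)/m}\le1$ and $G-\Psi(\Delta)=m(1-\Psi'(\Delta))$. The right side of the desired inequality therefore exceeds its left side by at least
$$
\varepsilon(m-g)\big(1-\Psi'(\Delta)\big)\ge0.\qquad∎
$$

**Lemma 2.** *There are weights $\omega_j\ge0$, $0\le j<k$, with $\sum_j\omega_j\le m$ and the following property. Suppose that $\theta>0$ and $\lambda\le m$ satisfy $\theta\sum_{t<T}\gamma^t(\lambda-q(t))\le a$ for every finite $T\le k$. Then*
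$$
\gamma^j\theta\big((\lambda-q(j))^+\big)^2\le a\omega_j\qquad\text{for all }j<k.
$$

**Proof.** With the convention $1/\infty=0$, define
$$
W(y)=\sum_{t<k}\gamma^t\mathbf 1\{q(t)<y\},\qquad\omega_j=\gamma^j\int_{\{y:\,q(j)<y<m\}}\frac{dy}{W(y)}.
$$
Summing under the integral gives $\sum_j\omega_j\le m$.

Let $\lambda>q(j)$, since the other case is trivial. Because $q$ is non-decreasing, the positive terms $\lambda-q(t)$ form an initial segment. The hypothesis therefore gives
$$
\int_0^\lambda W(y)\,dy=\sum_{t<k}\gamma^t\big(\lambda-q(t)\big)^+\le\frac a\theta.
$$
Thus $W$ is positive and almost everywhere finite on $(q(j),\lambda)$. By the Cauchy–Schwarz inequality,
$$
\big(\lambda-q(j)\big)^2\le\int_{q(j)}^\lambda W(y)\,dy\int_{q(j)}^\lambda\frac{dy}{W(y)}\le\frac a\theta\,\gamma^{-j}\omega_j.\qquad∎
$$

**Lemma 3.** *Define a strictly increasing convex function $\Theta$ on $[0,m)$ by $\Theta(0)=0$ and*
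$$
\Theta'(v)=\begin{cases}4v,&v\le m/2,\\ m^2/(m-v),&v\ge m/2.\end{cases}
$$

*(a) If $0<g\le m$ and $0\le v<m$, then $\Theta'(v)(g-v)\le g^2$.*

*(b) If $G=(1-1/\bar\Lambda(\alpha))(c+m)$ is less than $m$, then $\Theta(G)-\Theta((G-a)^+)\ge am$.*

**Proof.** (a) For $v\le m/2$, the claim is $(g-2v)^2\ge0$. For $v\ge m/2$, it follows from
$$
g^2(m-v)-m^2(g-v)=(m-g)\big(v(m+g)-mg\big)\ge0.
$$

(b) By (1), for every $u>0$,
$$
\frac G{c+m}\ge\frac{\alpha(1-\beta e^{-u})}{u+\alpha}.
$$
The choices $u=a/m$ and $u=1/2$ give, respectively,
$$
m-G\le\beta me^{-a/m},\qquad c+m\le G(2+c/a). \tag{11}
$$
We also have $4v\le\Theta'(v)\le m^2/(m-v)$ on $[0,m)$.

Suppose first that $G\le a$. The function $m^2\ln\big(\beta m/(m-v)\big)$ equals $\Theta(v)$ for $v\ge m/2$, because the two have the same derivative there and both equal $m^2/2$ at $m/2$. For $v<m/2$ it is at most $\Theta(v)$, by the upper bound on $\Theta'$. The first inequality in (11) now gives
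$$
\Theta(G)\ge m^2\ln\frac{\beta m}{m-G}\ge am.
$$

Suppose instead that $G>a$. The second inequality in (11), together with $c\le a$, gives
$$
m\le2G+(c/a)(G-a)\le4G-2a.
$$
Hence
$$
\Theta(G)-\Theta(G-a)\ge\int_{G-a}^G4v\,dv=a(4G-2a)\ge am.\qquad∎
$$
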